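# Time-Regularized Option Interruption: Global Optimality at the Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A poorly designed set of options can be repaired by learning where to interrupt them. Mankowitz, Mann and Mannor (2014) give an interrupting Bellman operator that approaches the best option set at the rate $\gamma$ of the discount factor. With a time regularizer they obtain only a local optimum and no rate. We give an operator that converges to the global optimum of the regularized return for every admissible regularizer. After $k$ sweeps its error has shrunk by the factor $\min\{\gamma^k,e\kappa^k\}$, where $\kappa\le\gamma$ is explicit. Both $\kappa$ and the constant $e$ are best possible. We also prove that their algorithm TRIOVI comes to earn at least the globally optimal regularized value, at the same sharp rate. This holds for TRIOVI as published when the regularizer is constant, and for all admissible regularizers when the planner may decline an added interruption.

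## 1. Introduction

Options let a planner reason in extended steps, but an option that stops in the wrong places can rule out every good plan. Sutton et al. (1999) showed that it helps to interrupt an option when another looks better. Mankowitz et al. (2014) iterated this rule in the algorithm IOVI. Their main theorem states that each sweep reduces the distance to the optimum by the factor $\gamma$. To keep options long, their second algorithm, TRIOVI, adds an interruption at age $t$ only if it gains more than a margin $\rho(t)$. They leave open whether TRIOVI has a global guarantee and how fast it converges.

Think of a passenger whose best journey covers a thousand blocks with one change of bus. A planner that works with bus lines should need about two sweeps, yet the rate $\gamma$ promises no more than planning block by block. If short rides are penalized, a good journey cannot contain many of them, so the penalty should itself limit the number of sweeps. We determine this limit exactly.

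Later work on options does not supply it. Harb et al. (2018) charge a deliberation cost at each termination, optimize it by gradient methods, and identify the TRIOVI margin as a myopic form of that cost. Our objective is theirs with a cost that depends on duration. The control theorem of Harutyunyan et al. (2018), for options that terminate off-policy, again has rate $\gamma$.

The closest results come from stochastic control. Our operator is a form of iterated optimal stopping, whose geometric convergence under a fixed positive cost goes back to Hanouzet & Joly (1978). For a small switching cost $c$ and values bounded by $U$, Reisinger & Zhang (2019, Theorem 3.4) bound the error of such an iteration by a multiple of $(1-\mu)^k/\mu$, with $\mu\approx c/2U$. Bonet (2007) bounds value iteration for shortest path problems through the ratio of the optimal cost to the least cost. We borrow from these works the idea of measuring costs against a supersolution. Their estimates need costs bounded away from zero, which excludes the regularizer $\rho(t)=\lambda^tU$ of Mankowitz et al.

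We make three contributions.

1. **A faster rate, for every regularizer.** Theorem 1 extends the main theorem of Mankowitz et al. to all admissible $\rho$ and replaces $\gamma^k$ by $\min\{\gamma^k,e\kappa^k\}$. Even for $\rho=0$ it yields a rate governed by how often an optimal plan terminates an option (Corollary 3).
2. **A global guarantee for TRIOVI.** Theorem 2 transfers the bound to TRIOVI, which addresses both open questions.
3. **A matching lower bound.** Theorem 3 shows that no choice of termination conditions improves on $\kappa$, and that TRIOVI does not either.

## 2. Background

Fix a finite state set $S$, a discount $\gamma\in(0,1)$ and rewards in $[0,R_{\max}]$. Put $U=R_{\max}/(1-\gamma)$. All norms are maximum norms.

The initial set $\mathcal O_0$ has $m$ options, each available in every state. One step of option $j\in[m]$ has expected reward $r_j(s)$ and transition matrix $P_j$. On reaching $s$ at age $t\ge1$, the option ends by itself with probability $\beta_j(s,t)$.

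A *scheme* selects options and may interrupt them at any age $t\ge1$, using the whole history. Let $\tau_1,\tau_2,\ldots\in\{1,2,\ldots,\infty\}$ be the durations of its executions, and let $T_i=\tau_1+\dots+\tau_i$ with $T_0=0$. Any term containing $\gamma^\infty$ is zero. Write $R_\tau$ for the discounted reward of the first $\tau$ steps.

As in Mankowitz et al., a regularizer $\rho:\{1,2,\ldots\}\to[0,\infty)$ is *admissible* if it is nonincreasing. The *regularized return* of a scheme is

$$
\mathbb E\Big[R_\infty-\sum_{i\ge1}\gamma^{T_i}\rho(\tau_i)\Big]. \tag{1}
$$

Let $Q^*_\rho(s,j)$ be its supremum over all schemes that start option $j$ in state $s$, and let $V^*_\rho=\max_jQ^*_\rho(\cdot,j)$. For $\rho=0$ we write $Q^*$ and $V^*$. This is the optimum sought by IOVI. We call $\|V^*-V^*_\rho\|$ the *price* of the regularizer.

A function $\Phi$ on $S$ is a *ceiling* if $\Phi\ge r_j+\gamma P_j\Phi$ for every $j$. The constant $U$ is a ceiling. So is $V^*+b$ for every constant $b\ge0$, and hence every function lies below some ceiling. By optional stopping, an execution from $s$ with any duration $\tau$ satisfies

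$$
\Phi(s)\ge\mathbb E\big[R_\tau+\gamma^\tau\Phi(s_\tau)\big]. \tag{2}
$$

Iterating (2) gives $\Phi\ge V^*\ge V^*_\rho$.

## 3. The Algorithm: PIOVI

Penalized IOVI (PIOVI) decides whether to interrupt by looking ahead along the running option. Given $V:S\to\mathbb R$, let $C_V$ be the unique bounded solution, for $t\ge0$, of

$$
\begin{aligned}
C(s,j,t)&=r_j(s)+\gamma\sum_{s'}P_j(s'|s)\,Z(s',j,t+1),\\
Z(s,j,t)&=\beta_j(s,t)\big(V(s)-\rho(t)\big)+\big(1-\beta_j(s,t)\big)\max\{C(s,j,t),\,V(s)-\rho(t)\}.
\end{aligned} \tag{3}
$$

The right side is a monotone $\gamma$-contraction in $C$. Let $\mathcal O(V)$ be the option set with termination probabilities

$$
\max\big(\beta_j(s,t),\ \mathbb I\{C_V(s,j,t)<V(s)-\rho(t)\}\big). \tag{4}
$$

For a set $\mathcal O$ obtained from $\mathcal O_0$ by adding interruptions, one *sweep* is

$$
(\mathcal H^{\mathcal O}V)(s)=\max_j\mathbb E_{s,j}\big[R_\tau+\gamma^\tau(V(s_\tau)-\rho(\tau))\big],
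$$

where $\tau$ is the duration of option $j$ in $\mathcal O$.

**Algorithm 1 (PIOVI).** Given $\mathcal O_0$, $\rho$, $V_0$ and $l\ge1$, repeat for $i=1,2,\ldots$:

1. Set $\mathcal O_i=\mathcal O(V_{i-1})$.
2. Set $V_i=(\mathcal H^{\mathcal O_i})^lV_{i-1}$.
3. Let $\mu_i$ select the options that attain the maximum in the last sweep.

If $\rho$ and the $\beta_j$ are constant in $t$ beyond age $L$, then (3) consists of one finite optimal stopping problem and $L$ backward steps per option. In general, truncation at age $L$ changes $C_V(\cdot,\cdot,0)$ by $O(\gamma^L)$. Our bounds count exact sweeps.

## 4. Penalized Interruption Framework

### 4.1. The Penalized Interrupting Bellman Operator

**Definition 1.** For $Q\in\mathbb R^{S\times[m]}$ and $V=\max_jQ(\cdot,j)$, let

$$
(\mathcal G_\rho Q)(s,j)=C_V(s,j,0),\qquad(\mathcal H_\rho V)(s)=\max_jC_V(s,j,0).
$$

Equation (3) is the Bellman equation of a discounted stopping problem with bounded payoffs. Its solution is therefore the optimal value, and the greedy rule (4) attains it (Puterman, 1994, Chapter 6). That is,

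$$
C_V(s,j,0)=\max_\tau\mathbb E_{s,j}\big[R_\tau+\gamma^\tau(V(s_\tau)-\rho(\tau))\big], \tag{5}
$$

where $\tau\ge1$ ranges over stopping times no later than the option's own termination. In particular $\mathcal H^{\mathcal O}V\le\mathcal H_\rho V$ for every $\mathcal O$, with equality for $\mathcal O=\mathcal O(V)$.

Every execution starts at age zero, so backward induction gives

$$
(\mathcal H_\rho^kV)(s)=\max_{\text{schemes}}\mathbb E_s\Big[R_{T_k}-\sum_{i\le k}\gamma^{T_i}\rho(\tau_i)+\gamma^{T_k}V(s_{T_k})\Big]. \tag{6}
$$

The maximum is attained by the *$k$-stage greedy scheme for $V$*, whose $i$th execution attains $\mathcal H_\rho(\mathcal H_\rho^{k-i}V)$. The same formula with the first option fixed gives $\mathcal G_\rho^kQ$.

### 4.2. The Rate

**Definition 2.** For $W>0$, let

$$
\kappa(\rho,W)=\max\Big\{\mathbb E\gamma^\tau:\ \mathbb E\big[\gamma^\tau(W+\rho(\tau))\big]\le W\Big\},
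$$

where $\tau$ ranges over all random variables with values in $\{1,2,\ldots,\infty\}$.

The constraint says that an endless run of independent durations distributed as $\tau$ pays an expected discounted penalty of at most $W$.

**Lemma 1.** *The maximum $\kappa=\kappa(\rho,W)$ lies in $(0,\gamma]$ and is attained by a finitely supported $\tau$. If $\kappa<\gamma$, every maximizer meets the constraint with equality. In that case, with $\theta=(1-\kappa)/\kappa$, there is $a\ge0$ such that*

$$
\gamma^t\rho(t)\ge\big(a+\theta(W+a)\big)\gamma^t-a\qquad(1\le t\le\infty). \tag{7}
$$

*Proof.* The points $(\gamma^t,\gamma^t\rho(t))$, $1\le t\le\infty$, form a compact subset of the plane. Its convex hull $K$ is compact and is the set of all pairs $(\mathbb E\gamma^\tau,\mathbb E\gamma^\tau\rho(\tau))$. Every point of $K$ is a finite mixture, which proves attainment.

The function $f(x)=\min\{y:(x,y)\in K\}$ is convex on $[0,\gamma]$, with $0\le f(x)\le x\rho(1)$. Since $\kappa=\max\{x:f(x)\le W(1-x)\}$, we have $\kappa>0$.

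Suppose $\kappa<\gamma$. A maximizer with slack could be improved by mixing in a little of $\tau=1$. So there is no slack, and $f(\kappa)=W(1-\kappa)$. Take a supporting line $\sigma x-a$ of $f$ at the interior point $\kappa$. From $f(0)=0$ we get $a\ge0$. From $\sigma\kappa-a=W(1-\kappa)$ we get $\sigma=a+\theta(W+a)$. Evaluating the line at $x=\gamma^t$ gives (7). □

### 4.3. Convergence of PIOVI

**Theorem 1.** *Let $\rho$ be admissible.*

*(i) The operator $\mathcal G_\rho$ has the unique fixed point $Q^*_\rho$, and $\|Q^*_\rho-\mathcal G_\rho Q\|\le\gamma\|Q^*_\rho-Q\|$ for every $Q$. The options $\mathcal O(V^*_\rho)$, selected greedily, maximize (1) over all schemes.*

*(ii) Let $V_0$ be arbitrary, let $\Phi\ge V_0$ be a ceiling, and let $W>0$ satisfy $W\ge\|\Phi-V^*_\rho\|$. With $\kappa=\kappa(\rho,W)$, for every $k\ge0$,*

$$
\|V^*_\rho-\mathcal H_\rho^kV_0\|\le\min\{\gamma^k,\ e\kappa^k\}\,\|V^*_\rho-V_0\|. \tag{8}
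$$

For $\rho=0$, part (i) is the guarantee in Theorem 1 of Mankowitz et al. The improvement in rate is part (ii). It carries over to action values, since $\|Q^*_\rho-\mathcal G_\rho^{k+1}Q_0\|\le\gamma\|V^*_\rho-\mathcal H_\rho^kV_0\|$ for $V_0=\max_jQ_0(\cdot,j)$.

The algorithm uses neither $\Phi$ nor $W$. If $V_0\le V^*$, then $W$ can be any positive upper bound on the price. If the initial options never terminate, as in both experiments of Mankowitz et al., then $V^*_\rho\ge0$, and $W=U$ works for all $V_0\le U$.

The durations of a greedy scheme are in general neither independent nor identically distributed. The next lemma shows that this freedom gains at most a factor $e$ over the independent durations of Definition 2.

**Lemma 2.** *Let $\Phi$ be a ceiling and $W>0$. Suppose $\Phi-W\le\mathcal H_\rho^iV\le\Phi$ for $0\le i\le k$. Then, from every state, the $k$-stage greedy scheme for $V$ satisfies $\mathbb E\gamma^{T_k}\le e\,\kappa(\rho,W)^k$.*

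*Proof.* Since $T_k\ge k$, we may assume $\kappa<\gamma$ and $k\ge1$. Put

$$
D_i=(\Phi-\mathcal H_\rho^{k-i}V)(s_{T_i})\in[0,W],
$$

with $D_i=0$ if $T_i=\infty$. For $i<k$, execution $i+1$ attains $\mathcal H_\rho^{k-i}V$. Subtracting this identity from (2) gives, on $\{T_i<\infty\}$,

$$
D_i\ge\mathbb E\big[\gamma^{\tau_{i+1}}(D_{i+1}+\rho(\tau_{i+1}))\ \big|\ \text{history up to }T_i\big].
$$

Let $w_i=\mathbb E\gamma^{T_i}$ and $b_i=\mathbb E[\gamma^{T_i}D_i]$. Multiply by $\gamma^{T_i}$, take expectations and apply (7):

$$
b_i\ge b_{i+1}+\big(a+\theta(W+a)\big)w_{i+1}-aw_i.
$$

The numbers $z_i=(b_i+aw_i)/(W+a)$ therefore satisfy

$$
0\le z_i\le w_i,\qquad z_i\ge z_{i+1}+\theta w_{i+1}. \tag{9}
$$

It follows that $z_i\ge(1+\theta)z_{i+1}=z_{i+1}/\kappa$. As $z_0\le1$, we get $z_i\le\kappa^i$.

The sequence $w_i$ is nonincreasing. Summing (9) over the last $h$ steps thus gives $z_{k-h}\ge\theta hw_k$, and so

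$$
w_k\le\frac{\kappa^k}{h(1-\kappa)\kappa^{h-1}}\qquad(1\le h\le k). \tag{10}
$$

Choose $h=\lfloor1/(1-\kappa)\rfloor$, so that $1/(h+1)<1-\kappa\le1/h$. The function $p\mapsto hp(1-p)^{h-1}$ increases on $[0,1/h]$. Hence the denominator in (10) is at least $(h/(h+1))^h\ge1/e$, which proves the lemma when $h\le k$. When $k<h$, we have $e\kappa^k\ge e(1-1/h)^{h-1}\ge1\ge w_k$. □

*Proof of Theorem 1.* (i) By (5) and $\tau\ge1$, both $\mathcal G_\rho$ and $\mathcal H_\rho$ are monotone $\gamma$-contractions. For every scheme, the expectation in (6) differs from (1) by at most

$$
\gamma^k\big(U+\rho(1)/(1-\gamma)+\|V\|\big).
$$

Letting $k\to\infty$ identifies the fixed points as $Q^*_\rho$ and $V^*_\rho$. Greedy selection from $\mathcal O(V^*_\rho)$ attains (6) for $V=V^*_\rho$ and every $k$, so it maximizes (1).

(ii) The factor $\gamma^k$ comes from contraction. Let $\Delta=\|V^*_\rho-V_0\|$. Lemma 2 applies to $V=V^*_\rho$. Using its greedy scheme in (6), with terminal function $V_0$, gives

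$$
\mathcal H_\rho^kV_0\ge V^*_\rho-e\kappa^k\Delta.
$$

For the other direction, let $\bar V=\max\{V_0,V^*_\rho\}$. By (2), $\mathcal H_\rho\Phi\le\Phi$. All iterates of $\bar V$ therefore lie between $V^*_\rho$ and $\Phi$, and Lemma 2 applies to $\bar V$. Using its greedy scheme in (6), with terminal function $V^*_\rho$, gives

$$
V^*_\rho=\mathcal H_\rho^kV^*_\rho\ge\mathcal H_\rho^k\bar V-e\kappa^k\Delta\ge\mathcal H_\rho^kV_0-e\kappa^k\Delta.\qquad\square
$$

The options that PIOVI returns obey the same bound, with no extra horizon factor.

**Corollary 1.** *Suppose $V_0\le\mathcal H_\rho V_0$, and let $W>0$ be at least the price. For every $l\ge1$ and $k\ge1$, the regularized return of $(\mathcal O_k,\mu_k)$ is within the right side of (8) of $V^*_\rho$.*

The hypothesis always holds for $V_0=-\gamma\rho(1)/(1-\gamma)$. It holds for $V_0=0$ when the initial options never terminate.

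*Proof.* Suppose $V_{i-1}\le\mathcal H_\rho V_{i-1}=\mathcal H^{\mathcal O_i}V_{i-1}$. The sweeps of round $i$ then increase the value, so

$$
\mathcal H_\rho V_{i-1}\le V_i\le\mathcal H^{\mathcal O_i}V_i\le\mathcal H_\rho V_i.
$$

By induction $V_k\ge\mathcal H_\rho^kV_0$. The evaluation operator of $(\mathcal O_k,\mu_k)$ maps the input $X$ of the last sweep to $V_k\ge X$, so its fixed point is at least $V_k$. Finally, the hypothesis gives $V_0\le V^*_\rho\le V^*$, so (8) applies with $\Phi=V^*$. □

For convex regularizers, the rate is set by a break-even duration $d$: one sweep is worth $d$ sweeps at rate $\gamma$.

**Corollary 2.** *If $\rho\equiv c$, then $\kappa=\min\{\gamma,W/(W+c)\}$. If $\rho$ extends to a differentiable, convex, nonincreasing function on $[1,\infty)$, then*

$$
\gamma^{\lceil d\rceil}\le\kappa\le\gamma^d,\qquad d=\min\{t\in[1,\infty):\gamma^t(W+\rho(t))\le W\}.
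$$

*Proof.* The first claim is immediate from Definition 2. For the second, $\tau\equiv\lceil d\rceil$ is feasible, which gives the lower bound.

Define $g(\gamma^t)=\gamma^t\rho(t)$ and $g(0)=0$. The derivative of $g$ at $x=\gamma^t$ is $\rho(t)+|\rho'(t)|/\ln(1/\gamma)$, which is nondecreasing in $x$. So $g$ is convex on $[0,\gamma]$, and Jensen's inequality gives $W\kappa+g(\kappa)\le W$. This says that $\log_\gamma\kappa\ge d$. □

Write $H=1/(1-\gamma)$ and take $W=U$. The table gives the order of $1/\ln(1/\kappa)$, the number of sweeps per factor $e$ of accuracy, as $H\to\infty$. Here $\lambda,\delta\in(0,1)$ and $p>0$ are fixed. The middle entries follow from $d\ln(1/\gamma)=\ln(1+\rho(d)/U)$.

| $\rho(t)$ | $0$ | $\lambda^tU$ | $\delta Ut^{-p}$ | $\delta U$ |
|---|---|---|---|---|
| sweeps | $H$ | $H/\ln H$ | $H^{p/(p+1)}$ | $1/\delta$ |

A vanishing regularizer also sharpens the unregularized theorem.

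**Corollary 3.** *Suppose some scheme attains $V^*$ and has $\mathbb E\sum_{i\ge1}\gamma^{T_i}\le N$ from every state, where $N>0$. Then for every $V_0\le V^*$,*

$$
\|V^*-\mathcal H_0^kV_0\|\le e\Big(\frac N{N+1}\Big)^k\|V^*-V_0\|.
$$

*Proof.* For $\rho\equiv c>0$ the price is at most $W=cN$, so $\kappa\le N/(N+1)$. By monotonicity and Theorem 1,

$$
V^*\ge\mathcal H_0^kV_0\ge\mathcal H_c^kV_0\ge V^*_c-e\Big(\frac N{N+1}\Big)^k\|V^*_c-V_0\|.
$$

Let $c\to0$. □

The value $N=\gamma/(1-\gamma)$ is always valid and recovers the rate $\gamma$. It corresponds to terminating at every step.

## 5. Time-Regularized Interruption Framework

### 5.1. The TRI Rule

TRIOVI alternates exact planning with a threshold test. It does not subtract penalties from its values. In this section the initial termination probabilities $\beta_j(s)$ do not depend on age.

Let $B$ be a set of triples $(s,j,t)$ at which an interruption has been added. For a bounded function $C(s,j,t)$, put $V=\max_jC(\cdot,j,0)$ and

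$$
\begin{aligned}
(\mathcal F_BC)(s,j,t)&=r_j(s)+\gamma\sum_{s'}P_j(s'|s)\Big[\beta_j(s')V(s')+(1-\beta_j(s'))\,Y(s',j,t+1)\Big],\\
Y(s,j,t)&=\begin{cases}\max\{C(s,j,t),V(s)\}&\text{if }(s,j,t)\in B,\\ C(s,j,t)&\text{otherwise.}\end{cases}
\end{aligned} \tag{11}
$$

The operator $\mathcal F_B$ is a monotone $\gamma$-contraction.

Start with $B_0=\emptyset$. In round $i\ge1$, let $C_i$ be the fixed point of $\mathcal F_{B_{i-1}}$. Put $Q_i=C_i(\cdot,\cdot,0)$ and $V_i=\max_jQ_i(\cdot,j)$. The update of Mankowitz et al. (their equation (12)) is

$$
B_i=\Big\{(s,j,t):\ Q_i(s,j)<V_i(s)-\rho(t)\,\mathbb I\{(s,j,t)\notin B_{i-1}\}\Big\}. \tag{12}
$$

If $\rho$ is constant, then by induction $B_i$ and $C_i$ do not depend on age. The maximum in (11) then equals $V_i(s)$, and the process is exactly TRIOVI.

If $\rho$ depends on age, the maximum lets the planner decline an added interruption and keep the option's clock running. Section 6.3 shows that the theorem below fails without this provision. In both cases $V_i$ is the unpenalized optimal value of an ordinary option set, obtained by deleting the declined interruptions.

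### 5.2. Convergence of TRIOVI

Policy iteration is classically analyzed by showing that it dominates value iteration (Puterman, 1994). In the same spirit, one round of TRIOVI dominates one application of $\mathcal G_\rho$, even though the test (12) does not search over later stopping points.

**Lemma 3.** *For admissible $\rho$ and all $i\ge1$, $Q_{i+1}\ge\max\{Q_i,\ \mathcal G_\rho Q_i\}$.*

*Proof.* We first show that each $B_i$ is closed under increasing $t$. Suppose $B_{i-1}$ is. Then $\mathcal F_{B_{i-1}}$ preserves the functions that are nondecreasing in $t$, so $C_i$ is such a function. In particular,

$$
C_i(s,j,t)\ge Q_i(s,j). \tag{13}
$$

The margin in (12) is also nonincreasing in $t$, so $B_i$ is closed under increasing $t$. By induction, (13) holds for all $i$.

If $(s,j,t)\in B_{i-1}\setminus B_i$, then $Q_i(s,j)\ge V_i(s)$, and (13) gives $C_i(s,j,t)\ge V_i(s)$. Removing this triple therefore leaves $Y$ unchanged at $C_i$, while adding triples can only raise it. Thus $\mathcal F_{B_i}C_i\ge C_i$, and so $C_{i+1}\ge C_i$.

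Now let $Y$ be formed from $C_{i+1}$ and $B_i$. On $B_i$ we have $Y(s,j,t)\ge V_{i+1}(s)\ge V_i(s)$. Off $B_i$, by (13) and (12),

$$
Y(s,j,t)=C_{i+1}(s,j,t)\ge C_i(s,j,t)\ge Q_i(s,j)\ge V_i(s)-\rho(t).
$$

In both cases $Y(s,j,t)\ge\max\{C_{i+1}(s,j,t),\,V_i(s)-\rho(t)\}$. Also $V_{i+1}\ge V_i-\rho(t)$.

Comparing (11) with (3), we see that $C_{i+1}$ is a supersolution of (3) for $V=V_i$. Hence $C_{i+1}\ge C_{V_i}$. Setting $t=0$ completes the proof. □

**Theorem 2.** *Let $\rho$ be admissible, let $W>0$ be at least the price, and put $\kappa=\kappa(\rho,W)$. The values of the process (11)–(12) increase to a limit $V_\infty$ with $V^*_\rho\le V_\infty\le V^*$. For every $k\ge0$,*

$$
V_{k+1}\ge V^*_\rho-\min\{\gamma^k,e\kappa^k\}\,\|(V^*_\rho-V_1)^+\|.
$$

*The last norm is at most $U$. For $\rho=0$ and $N$ as in Corollary 3, $\|V^*-V_{k+1}\|\le e\,(N/(N+1))^kU$.*

*Proof.* Each $V_i$ is the unpenalized return of a scheme, so $0\le V_i\le V^*\le U$. By Lemma 3 the sequence is nondecreasing and

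$$
V_{k+1}\ge\mathcal H_\rho^kV_1\ge\mathcal H_\rho^k\min\{V_1,V^*_\rho\}.
$$

Apply Theorem 1 with $\Phi=V^*$, or Corollary 3 when $\rho=0$. □

Thus no scheme, however different its interruptions, earns more reward than the limit of TRIOVI by more than that scheme's own penalty. For never-terminating initial options and $\rho\equiv\delta U$, TRIOVI comes within $\varepsilon U$ of this guarantee after $\lceil(1+1/\delta)\ln(e/\varepsilon)\rceil$ updates. This number does not depend on $\gamma$, $|S|$ or $m$.

## 6. Examples and Lower Bounds

We use one device throughout. For $u\in[0,U]$, the *sink of value $u$* is an absorbing state in which every option earns $(1-\gamma)u$ per step. An option *cashes $u$* at a state if it earns $(1-\gamma)u$ there and moves to that sink.

### 6.1. A Transit Line That Attains the Rate

**Theorem 3.** *Let $\rho$ be admissible, $0<W\le U-\rho(1)$, $\kappa=\kappa(\rho,W)$ and $n\ge1$. There is a finite MDP with two never-terminating options, price at most $W$, and a state $x_0$ with the following properties.*

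*(i) The function $V_0=V^*-W$ satisfies $\|V^*_\rho-V_0\|\le W$. For all option sets $\mathcal O_1,\ldots,\mathcal O_n$ obtained by adding interruptions,*

$$
(\mathcal H^{\mathcal O_n}\cdots\mathcal H^{\mathcal O_1}V_0)(x_0)\le(\mathcal H_\rho^nV_0)(x_0)\le V^*_\rho(x_0)-\kappa^nW.
$$

*(ii) The process (11)–(12) has $V_n(x_0)\le V^*_\rho(x_0)-\kappa^nW$.*

Since $\kappa$ does not involve $R_{\max}$, every triple $(\gamma,\rho,W)$ is covered by taking $R_{\max}$ large enough. Taking $W=U-\rho(1)$ instead shows that the orders in the table of Section 4.3 are attained.

*Proof.* Put $v=U-W$. Let $\tau$ be a finitely supported maximizer from Lemma 1, and let

$$
\eta=W-\mathbb E\big[\gamma^\tau(W+\rho(\tau))\big].
$$

Either $\eta=0$, or $\tau\equiv1$ and $0\le\eta\le(1-\gamma)W\le R_{\max}$.

*Construction.* There is a junction $x_{\ell,t}$ for every level $0\le\ell\le n$ and every finite $t$ in the support of $\tau$. Let $x_0$ be any junction of level $0$. The two options take turns being *active* on successive levels.

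- At $x_{\ell,t}$, the inactive option cashes $v-\rho(t)$, which is nonnegative.
- At a junction of level $\ell<n$, the active option draws a copy of $\tau$. If the draw is $t<\infty$, it follows a corridor that reaches $x_{\ell+1,t}$ after exactly $t$ steps. If the draw is $\infty$, it enters the sink of value $U$. The first step earns $R_{\max}-\eta$, and later corridor steps earn $R_{\max}$.
- Inside a corridor, the inactive option cashes $v$.
- At a junction of level $n$, the active option cashes $U$.

Call this MDP $M$. Let $M'$ have the same states and differ only in that the active option cashes $v$ at level $n$.

Let $Q^0(s,j)$ be the return of running $j$ forever from $s$. The option that arrives at a junction is inactive there. So at a junction of level $\ell<n$, the active option has

$$
Q^0=U-\eta-\mathbb E\big[\gamma^\tau(W+\rho(\tau))\big]=v. \tag{14}
$$

Hence $v\le V^*_\rho\le V^*\le U$ outside the sinks, and $V^*_\rho=V^*$ in the sinks. The price is at most $W$, and $0\le V^*_\rho-V_0\le W$.

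Suppose option $j$ is running at age $u\ge1$ in a state $s$ that is not a sink. Then it is $q\ge0$ steps from the end of a corridor of length $t\ge u$. In both MDPs,

$$
Q^0(s,j)=U-\gamma^q(W+\rho(t))\ge v-\rho(u). \tag{15}
$$

*The optimum in $M$.* Consider the scheme that changes option at every junction. Its regularized return $y_\ell$ from level $\ell$ satisfies $y_n=U$ and

$$
y_\ell=U-\eta-\mathbb E\big[\gamma^\tau(U-y_{\ell+1}+\rho(\tau))\big]=v+\kappa(y_{\ell+1}-v).
$$

Therefore

$$
V^*_\rho(x_0)\ge v+\kappa^nW\quad\text{in }M. \tag{16}
$$

*Part (i).* In $M'$, put $V^0=\max_jQ^0(\cdot,j)$. At a state covered by (15), the other option has $Q^0=v$, so $Q^0(s,j)\ge V^0(s)-\rho(u)$. This also holds in the sinks. No interruption improves on running forever, and (5) gives $\mathcal H_\rho V^0=V^0$ in $M'$.

The function $V_0$, defined from $M$, is at most $v$ outside the sinks and below the sink value inside them. So $V_0\le V^0$, and $(\mathcal H_\rho^nV_0)(x_0)\le V^0(x_0)=v$ in $M'$.

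An execution advances at most one level and arrives with the inactive option. So $n$ executions from $x_0$ never use the active option at level $n$. By (6), $(\mathcal H_\rho^nV_0)(x_0)$ is the same in $M$ and $M'$. Together with (16) and $\mathcal H^{\mathcal O}\le\mathcal H_\rho$, this proves (i).

*Part (ii).* Call $(s,j,u)$ a *level-$\ell$ triple* if $s$ is not a sink and the active option $j$, started at a junction of level $\ell$, can reach $s$ at age $u\ge1$. We claim that, for $1\le i\le n$, the set $B_{i-1}$ contains no triple of level at most $n-i$. By (14), the claim for $i$ implies $V_i=v$ at all junctions of level at most $n-i$.

The claim holds for $i=1$. Assume it for some $i<n$, and take a triple $(s,j,u)$ of level at most $n-i-1$. It is not in $B_{i-1}$. By Lemma 3 and (15),

$$
Q_i(s,j)\ge Q_1(s,j)=Q^0(s,j)\ge v-\rho(u).
$$

The other option has value at most $v$ at $s$, because $s$ is either inside a corridor or a junction of level at most $n-i$. So $Q_i(s,j)\ge V_i(s)-\rho(u)$, and (12) does not add the triple. This proves the claim.

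Thus $V_n(x_0)=v$, and (16) gives (ii). □

The constant $e$ in (8) is also optimal. Take zero rewards, $\rho\equiv c>0$, and one option that walks along a path $x_0,\ldots,x_n$ and then into a sink. Let it terminate exactly at $x_1,\ldots,x_n$. The price is at most $W=nc$, so $\kappa\le n/(n+1)$. From $V_0=V^*_\rho-1$, the error at $x_0$ after $n$ sweeps is $\gamma^n$. Any valid constant is therefore at least $\gamma^n(1+1/n)^n$, which tends to $e$ as $\gamma\to1$ and then $n\to\infty$.

### 6.2. One Change of Bus

IOVI does not satisfy Corollary 3. Take $\gamma\ge1/2$ and states $x_0,\ldots,x_n$, where $n=\lfloor\ln2/\ln(1/\gamma)\rfloor$. The option *ride* moves right with no reward and cashes $0$ at $x_n$. The option *exit* cashes $U/4$ before $x_n$ and $U$ at $x_n$. Neither terminates.

Here $V^*(x_0)\ge U/2$ and $N=1$ is valid. From $V_0=0$, formula (6) shows that $\mathcal H_0$ is exact after two sweeps.

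Run IOVI from $Q_0=0$, updating the options before every sweep and backing up each option to its termination. After the first sweep, *ride* has value $0$ on the path and is interrupted everywhere on it. By induction, $Q_k(x_i,\textit{ride})<U/4=Q_k(x_i,\textit{exit})$ whenever $k\ge1$ and $i\le n-k$. The error is therefore at least $U/4$ for $n=\Theta(1/(1-\gamma))$ sweeps. The same holds with one-step backups, which cannot collect the reward at $x_n$ within $n$ steps of $x_0$.

### 6.3. The Limits of the TRI Rule

Use the same two options on $x_0,\ldots,x_3$, with *exit* now cashing $0,0,u,U$ in the four states.

*TRIOVI need not maximize (1).* Let $\rho\equiv c$ with $0<c<\gamma U$, and let $\gamma U<u<\gamma U+(1-\gamma)c$. The first round interrupts *ride* at $x_2$ and $x_3$, and both interruptions remain. From $x_0$ the resulting plan exits at $x_2$. Its regularized return $\gamma^2(u-c)$ is less than the return $\gamma^3(U-c)$ of exiting at $x_3$. So the guarantee of Theorem 2 concerns the reward of TRIOVI, whereas PIOVI attains the regularized optimum itself.

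*Added interruptions must be optional when $\rho$ depends on age.* Let $\rho(1)=U$, $\rho(t)=0$ for $t\ge2$, and $u=\varepsilon U$ with $0<\varepsilon<\gamma$. Suppose every added interruption is compulsory and resets the clock. No interruption is ever added at age $1$, so $Q_i(x_2,\textit{ride})=0<u$ in every round. Hence *ride* is always interrupted at $x_2$ at age $2$. The limiting value at $x_0$ is $\gamma^2\varepsilon U$, while $V^*_\rho(x_0)=\gamma^3U$.

## 7. Discussion

Time regularization is compatible with global optimality, and its worst-case effect on the speed of planning is described exactly by $\kappa(\rho,W)$. The geometric regularizer of Mankowitz et al. saves a logarithmic factor in the horizon, and a polynomially decaying one saves a power of it. A constant fraction of $U$ removes the dependence altogether. TRIOVI, in the form (11)–(12), reaches the regularized optimal value at the same rate, although it need not choose the interruptions that maximize the regularized return.

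These results count sweeps and model updates in a known finite model. A sweep over long options costs more than a one-step backup, and we claim no saving in total arithmetic. It remains open whether sampled backups can attain the rate $\kappa$.
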